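\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\name}{\texttt{waveMesh}}
\newtheorem{theorem}{Theorem}

\title{Wavelet regression for irregularly spaced data:\\ a coordinatewise proof of the adaptive rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the adaptive convergence rate of \name, the wavelet estimator of Haris, Simon and Shojaie for non-equispaced data. The optimality conditions bound the prediction error by a sum of scalar quadratics, one for each coefficient. Completing two squares and summing a geometric series then gives the rate. We need no compatibility constant, sparse approximant or external oracle inequality. The proof works with the exact discrete transform of the sampled function, requires no lower bound on the grid size, and makes the dependence of the constant on the design explicit.
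\end{abstract}

\section{Introduction}

Suppose that $y_i=f^0(x_i)+\e_i$ $(i=1,\ldots,n)$, where the points $x_i\in[0,1]$ are fixed and the errors are independent, with $Ee^{\tau\e_i}\le e^{\sigma^2\tau^2/2}$ for all real $\tau$. On a regular dyadic grid, soft thresholding of wavelet coefficients estimates $f^0$ at nearly the minimax rate over Besov balls \citep{DJ94,D95,DJKP}. Other designs are often handled by moving the responses to such a grid \citep{HT,KS}. The \name\ estimator of \citet{HSS} moves the fitted values from the grid to the design instead. Their main theorem (Theorem~1 of that paper) bounds its prediction error by a multiple of $(\log K/n)^{2s/(2s+1)}$ plus an interpolation error, where $K$ is the grid size and $s$ the smoothness.

The only earlier proof known to us is the original one. It imports a sharp oracle inequality for the lasso \citep{KLT,vdG14,vdG16}, which rests on a cone argument. It then bounds a compatibility constant, constructs a sparse approximant of $f^0$, estimates its uniform error, and optimizes its size. It also identifies the discrete transform of a sample vector with the wavelet coefficients of the function. This identification is only approximate \citep{SN}, and rigorous treatments of sampled data pass through specially constructed transforms \citep{D92,D95,DJ99}.

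In this paper, we replace that chain of steps by a calculation on one coordinate at a time. The optimality conditions give a size constraint and a sign constraint in each coordinate, and each constraint lets us complete a square. If the identification above is granted, only a union bound and a geometric series remain. We also remove the identification, using Taylor's formula.

Several of our ingredients are known. Pairing the optimality conditions with the expansion of a square is the first step of \citet{KLT}; see also \citet[Section~1.3]{vdG14}. The sum that we reach is the ideal risk of \citet{DJ94}, and its evaluation over Besov balls is classical \citep{DJKP}. Bounds of this kind for non-orthogonal designs appear in \citet{CT} and \citet{CP}, and \citet{MH} study $\ell_1$ penalties under two-sided bounds on the operator. Our sampling estimate is of the type proved by \citet{D92}, and we obtain it by the usual almost-diagonal argument \citep{FJ}. The contribution here is the shorter route to the theorem.

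Section~\ref{sec:methods} defines the estimator, Section~\ref{sec:theory} states and discusses the theorem, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:examples} contains examples, which the proof does not use.

\section{Methodology}\label{sec:methods}

\subsection{Background on wavelets}

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$. Write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, and define $\phi_{jk}$ likewise. We assume that $\psi$ has $r$ continuous derivatives and that $\int x^\nu\psi(x)\,dx=0$ for $0\le\nu<r$. As usual, $\phi$, $\psi$ and $\psi^{(r)}$ are bounded and decay faster than any power. This covers the Daubechies, Coiflet, Meyer and orthonormal spline families.

On $[0,1]$ we use the periodized basis, with minimum resolution level $0$ as in \citet{HSS}. The expansion of $f^0$ is
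\begin{equation}\label{eq:expansion}
f^0=\alpha+\sum_{l\ge0}f_l,\qquad
f_l(x)=\sum_{m=0}^{2^l-1}\beta_{lm}\sum_{z\in\mathbb Z}\psi_{lm}(x+z).
\end{equation}

Let $K=2^J\ge2$. The discrete wavelet transform (DWT) is the orthogonal $K\times K$ matrix $W$ whose rows are the coordinates of $1$ and of the periodized $\psi_{jk}$, $j<J$, in the basis of periodized $\phi_{Ji}$. Its first row is constant. Applied to the samples $g(1/K),\ldots,g(K/K)$ of a $1$-periodic function, row $(j,k)$ returns
\begin{equation}\label{eq:dwt}
\theta_{jk}(g)=\sum_{i\in\mathbb Z}w_j(i)\,g\big(i/K+k2^{-j}\big),
\qquad w_j(i)=\int_{\mathbb R}\psi_{j0}\,\phi_{Ji}.
\end{equation}
We write $\bm\theta_j(g)$ and $\bm\beta_j$ for the vectors of length $2^j$ at level $j$.

\subsection{The interpolation scheme and the estimator}

Let $R\in\mathbb R^{n\times K}$ map values at $1/K,\ldots,K/K$ to the values at $x_1,\ldots,x_n$ of their linear interpolant, taken constant on $[0,1/K]$. The proof uses only that $R\bm1=\bm1$. With $X=RW^\top$, the \name\ fit is $\wh{\bm f}=X\wh{\bm d}$, where
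\begin{equation}\label{eq:estimator}
\wh{\bm d}\in\underset{\bm d\in\mathbb R^K}{\arg\min}\ \frac12\|\bm y-X\bm d\|_2^2+\lambda\sum_{i=2}^K|d_i|.
\end{equation}
Let $a$ and $b$ be the smallest and largest \emph{nonzero} eigenvalues of $R^\top R$, or equivalently of $X^\top X$, and let $\kappa=b/a$.

\section{Theoretical results}\label{sec:theory}

For $s>0$ and $1\le q_1,q_2\le\infty$, the Besov norm of \eqref{eq:expansion} is
\[
\|f^0\|_{B^s_{q_1,q_2}}=|\alpha|+\|(\gamma_l)_{l\ge0}\|_{q_2},
\qquad \gamma_l=2^{l(s+1/2-1/q_1)}\|\bm\beta_l\|_{q_1}.
\]
The supremum of $|f_l|$ is at most a constant times $2^{-l(s-1/q_1)}\gamma_l$. Hence \eqref{eq:expansion} converges uniformly if
\begin{equation}\label{eq:embed}
s>1/q_1,\qquad\text{or}\qquad s=1/q_1\ \text{ and }\ q_2=1.
\end{equation}
In that case $f^0$ denotes the continuous sum of the series.

The following is Theorem~1 of \citet{HSS}, with its constants made explicit.

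\begin{theorem}\label{thm:main}
Let $\|f^0\|_{B^s_{q_1,q_2}}\le M$ with $s<r$, and put $\bm f^0=(f^0(x_i))_{i=1}^n$ and $\wt{\bm f}^0=(f^0(i/K))_{i=1}^K$. Given $t>0$, take $\lambda\ge c_1\sqrt{t^2+2\log K}$ with $c_1=\sigma\sqrt b$, and write $L=\lambda^2/(b\log K)$. Then, with probability at least $1-2\exp(-t^2/2)$,
\begin{equation}\label{eq:main}
\frac1n\|\bm f^0-\wh{\bm f}\|_2^2\le C\Big(\frac{\log K}{n}\Big)^{\frac{2s}{2s+1}}+\frac2n\|\bm f^0-R\wt{\bm f}^0\|_2^2,
\end{equation}
where $C$ can be chosen as follows.
\begin{enumerate}
\item[(i)] For every $R$ and all $s,q_1,q_2$, we can take $C=4\kappa LK(\log K/n)^{1/(2s+1)}$.
\item[(ii)] If $R$ has rank $K$ and \eqref{eq:embed} holds, we can take
\[
C=C_0\,\kappa\,\big(L+M^{\frac{2}{2s+1}}L^{\frac{2s}{2s+1}}\big),
\]
where $C_0$ depends only on $s$, $q_1$ and the wavelet.
\end{enumerate}
\end{theorem}

At the smallest admissible $\lambda$ we have $L\le2\sigma^2(1+t^2)$. The original statement leaves the dependence on $L$ implicit. Some dependence is unavoidable, because a very large $\lambda$ gives a constant fit. The original assumptions $K\ge c_1n^{1/(2s+1)}$ and $r>1$ are not needed.

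The original statement allows $C$ to depend on $R$ in an unspecified way. Since $R$ determines $n$ and $K$, part (i) gives that statement in every case. Part (ii) is the stronger assertion that makes \eqref{eq:main} a convergence rate: the design enters only through its condition number. The two conditions in (ii) cannot be dropped. The rank condition is also used in the original proof, which divides by the smallest eigenvalue, and \eqref{eq:embed} says that the Besov norm controls point values. Appendix~\ref{app:examples} shows that if either is omitted, \eqref{eq:main} fails for every $C$ independent of $n$, even with $\kappa=1$ and $L$ bounded.

\section{Conclusion}\label{sec:conclusion}

The adaptive rate of \name\ follows from the coordinatewise inequality \eqref{eq:ideal} below. It says that, up to the condition number of the design, the estimator obeys the same ideal risk bound as soft thresholding. The inequality holds for any orthogonal $W$, and wavelets enter only through the decay of the transformed samples. We have not considered the separate theorem of \citet{HSS} on sparse additive models, which concerns a different penalty.

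\begin{thebibliography}{99}
\small

\bibitem[Cand\`es and Plan(2009)]{CP}
E.~J. Cand\`es and Y.~Plan. Near-ideal model selection by $\ell_1$ minimization. \emph{Annals of Statistics}, 37:2145--2177, 2009.

\bibitem[Cand\`es and Tao(2007)]{CT}
E.~J. Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35:2313--2351, 2007.

\bibitem[Donoho(1992)]{D92}
D.~L. Donoho. Interpolating wavelet transforms. Technical report, Stanford University, 1992.

\bibitem[Donoho(1995)]{D95}
D.~L. Donoho. De-noising by soft-thresholding. \emph{IEEE Transactions on Information Theory}, 41:613--627, 1995.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

\bibitem[Donoho and Johnstone(1999)]{DJ99}
D.~L. Donoho and I.~M. Johnstone. Asymptotic minimaxity of wavelet estimators with sampled data. \emph{Statistica Sinica}, 9:1--32, 1999.

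\bibitem[Donoho et~al.(1995)]{DJKP}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Wavelet shrinkage: asymptopia? \emph{Journal of the Royal Statistical Society, Series B}, 57:301--337, 1995.

\bibitem[Frazier and Jawerth(1990)]{FJ}
M.~Frazier and B.~Jawerth. A discrete transform and decompositions of distribution spaces. \emph{Journal of Functional Analysis}, 93:34--170, 1990.

\bibitem[Hall and Turlach(1997)]{HT}
P.~Hall and B.~A. Turlach. Interpolation methods for nonlinear wavelet regression with irregularly spaced design. \emph{Annals of Statistics}, 25:1912--1925, 1997.

\bibitem[Haris et~al.(2018)]{HSS}
A.~Haris, N.~Simon and A.~Shojaie. Wavelet regression and additive models for irregularly spaced data. \emph{Advances in Neural Information Processing Systems}, 31, 2018. arXiv:1903.04631.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 39:2302--2329, 2011.

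\bibitem[Kovac and Silverman(2000)]{KS}
A.~Kovac and B.~W. Silverman. Extending the scope of wavelet regression methods by coefficient-dependent thresholding. \emph{Journal of the American Statistical Association}, 95:172--183, 2000.

\bibitem[Miller and Hohage(2020)]{MH}
P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. arXiv:2005.14674, 2020.

\bibitem[Strang and Nguyen(1996)]{SN}
G.~Strang and T.~Nguyen. \emph{Wavelets and Filter Banks}. Wellesley-Cambridge Press, 1996.

\bibitem[van de Geer(2014)]{vdG14}
S.~van de Geer. Statistical theory for high-dimensional models. Lecture notes, arXiv:1409.8557, 2014.

\bibitem[van de Geer(2016)]{vdG16}
S.~van de Geer. \emph{Estimation and Testing Under Sparsity}. Springer, 2016.

\end{thebibliography}

\appendix

\section{Proof of the univariate result}\label{app:proof}

We write $q=q_1$. The symbol $\lesssim$ hides factors that depend only on $s$, $q$ and the wavelet.

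\subsection*{Deterministic part}

Suppose that $\|X^\top\bm\e\|_\infty\le\lambda$, and set
\[
\bm\theta=W\wt{\bm f}^0,\qquad
\bm h=\wh{\bm d}-\bm\theta,\qquad
\bm e=\wh{\bm f}-\bm f^0,\qquad
\bm u=R\wt{\bm f}^0-\bm f^0,\qquad
\bm v=X^\top\bm e.
\]
The optimality conditions for \eqref{eq:estimator} read $\bm v=X^\top\bm\e-\lambda\bm\zeta$, where $\zeta_1=0$ and, for $i\ge2$, $|\zeta_i|\le1$ and $\zeta_i\wh d_i=|\wh d_i|$. They give a size constraint and a sign constraint:
\begin{equation}\label{eq:kkt}
|v_i|\le2\lambda\quad(i\ge1),\qquad v_i\wh d_i\le0\quad(i\ge2).
\end{equation}
Squaring $\bm u=\bm e-X\bm h$ gives
\begin{equation}\label{eq:square}
\|\bm e\|_2^2=\|\bm u\|_2^2+2\bm v^\top\bm h-\|X\bm h\|_2^2.
\end{equation}
The right side is unchanged if $\bm h$ is replaced by its projection on the row space of $X$, where $\|X\bm h\|_2^2\ge a\|\bm h\|_2^2$. So for every $R$,
\begin{equation}\label{eq:crude}
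\|\bm e\|_2^2\le\|\bm u\|_2^2+\|\bm v\|_2^2/a\le\|\bm u\|_2^2+4K\lambda^2/a.
\end{equation}

If $R$ has rank $K$, no projection is needed. Doubling \eqref{eq:square} and subtracting the inequality $\|\bm e\|_2^2\ge\|\bm v\|_2^2/b$ separates the coordinates:
\[
\|\bm e\|_2^2\le2\|\bm u\|_2^2+\sum_{i=1}^K\big(4v_ih_i-2ah_i^2-v_i^2/b\big).
\]
We may discard either negative term of a summand. The two constraints in \eqref{eq:kkt} give, respectively,
\[
4v_ih_i-2ah_i^2\le 2v_i^2/a\le8\lambda^2/a,
\qquad
4v_ih_i-v_i^2/b\le-4v_i\theta_i-v_i^2/b\le4b\theta_i^2\quad(i\ge2).
\]
Therefore
\begin{equation}\label{eq:ideal}
\|\bm e\|_2^2\le2\|\bm u\|_2^2+\frac{8\lambda^2}{a}+\sum_{i=2}^K\min\Big\{\frac{8\lambda^2}{a},\,4b\theta_i^2\Big\}.
\end{equation}

\subsection*{Stochastic part}

Each column of $X$ has squared length at most $b$. By Chernoff's bound and a union bound,
\[
\Pr\big(\|X^\top\bm\e\|_\infty>\lambda\big)\le2K\exp\{-\lambda^2/(2\sigma^2b)\}\le2\exp(-t^2/2).
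\]
Since $\lambda^2/a=\kappa L\log K$, part (i) now follows from \eqref{eq:crude}.

\subsection*{Sampling part}

We show that, under \eqref{eq:embed},
\begin{equation}\label{eq:decay}
\|\bm\theta_j(f^0)\|_q\lesssim M\sqrt K\,2^{-j(s+1/2-1/q)}\qquad(0\le j<J).
\end{equation}
If $\bm\theta_j(f^0)$ were identified with $\sqrt K\bm\beta_j$, this would be immediate from the definition of the norm. For the exact transform we use the integral comparison
\begin{equation}\label{eq:sum}
\sum_{i\in\mathbb Z}(1+|x+\tau i|)^{-2}\le2+2/\tau\qquad(x\in\mathbb R,\ \tau>0).
\end{equation}

Fix $j$ and put $\delta=2^j/K\le1$. The weights in \eqref{eq:dwt} inherit the decay and the null moments of $\psi$:
\begin{equation}\label{eq:filter}
|w_j(i)|\lesssim\sqrt\delta\,(1+\delta|i|)^{-r-2},\qquad
\sum_{i\in\mathbb Z}i^\nu w_j(i)=0\quad(0\le\nu<r).
\end{equation}
The bound follows from $w_j(i)=\sqrt\delta\int\psi(\delta(i+x))\phi(x)\,dx$ and $1+\delta|i|\le(1+\delta|i+x|)(1+|x|)$. For the moments, integrate $\psi_{j0}=\sum_iw_j(i)\phi_{Ji}$ against $x^\nu$. This gives $\sum_iw_j(i)\int(i+x)^\nu\phi(x)\,dx=0$, and we use $\int\phi=1$ and induction on $\nu$.

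Let $G_l(x)$ be the vector with entries $f_l(x+k2^{-j})$, $0\le k<2^j$, so that $\bm\theta_j(f_l)=\sum_iw_j(i)G_l(i/K)$. By \eqref{eq:filter}, subtracting from $G_l$ its Taylor polynomial of degree $r-1$ at $0$ does not change this sum. Hence, for both $\nu=0$ and $\nu=r$,
\begin{equation}\label{eq:taylor}
\|\bm\theta_j(f_l)\|_q\le\sum_i|w_j(i)|\,|i/K|^\nu\,\sup_x\|G_l^{(\nu)}(x)\|_q
\lesssim\delta^{-1/2}2^{-j\nu}\sup_x\|G_l^{(\nu)}(x)\|_q.
\end{equation}
Now $G_l^{(\nu)}(x)=2^{l(\nu+1/2)}A\bm\beta_l$, where
\[
A_{km}=\sum_{z\in\mathbb Z}\psi^{(\nu)}\big(2^l(x+z)+2^{l-j}k-m\big).
\]
By \eqref{eq:sum}, the absolute row sums of $A$ are $\lesssim1$ and its absolute column sums are $\lesssim2^{(j-l)_+}$. H\"older's inequality in each row then gives $\|A\bm\beta_l\|_q\lesssim2^{(j-l)_+/q}\|\bm\beta_l\|_q$.

Apply \eqref{eq:taylor} with $\nu=r$ for $l\le j$, and with $\nu=0$ for $l>j$. The series \eqref{eq:expansion} converges uniformly and its constant term contributes nothing, so
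\[
\|\bm\theta_j(f^0)\|_q\lesssim\sqrt K\,2^{-j(s+1/2-1/q)}
\Big\{\sum_{l\le j}2^{-(j-l)(r-s)}\gamma_l+\sum_{l>j}2^{-(l-j)(s-1/q)}\gamma_l\Big\}.
\]
The expression in braces is $\lesssim M$, by $r>s$ and \eqref{eq:embed}. This proves \eqref{eq:decay}.

\subsection*{Combining the parts}

Assume the conditions of (ii), and let $\eta^2=\lambda^2/(bn)=L\log K/n$. Full rank and $R\bm1=\bm1$ give $aK\le n$, so $b\le\kappa n/K$. Thus \eqref{eq:ideal} implies
\begin{equation}\label{eq:scaled}
\frac1n\|\bm e\|_2^2\le\frac2n\|\bm u\|_2^2+8\kappa\eta^2\Big[1+\sum_{j,k}\min\Big\{1,\frac{\theta_{jk}(f^0)^2}{K\eta^2}\Big\}\Big].
\end{equation}
Put $p=\min\{q,2\}$ and $N=(M/\eta)^{2/(2s+1)}$. We have $\min\{1,x^2\}\le|x|^p$, and a $p$-th power mean is at most the $q$-th power mean. By \eqref{eq:decay}, the contribution of level $j$ to the sum in \eqref{eq:scaled} is therefore
\[
\lesssim 2^j\min\big\{1,\ (N/2^j)^{p(s+1/2)}\big\}.
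\]
Here $p(s+1/2)>1$, since either $p=2$ or $ps=qs\ge1$. These bounds decrease geometrically on both sides of $2^j=N$, so their sum is $\lesssim N$. The last term of \eqref{eq:scaled} is thus
\[
\lesssim\kappa\eta^2(1+N)
=\kappa\Big\{\frac{L\log K}{n}+M^{\frac2{2s+1}}\Big(\frac{L\log K}{n}\Big)^{\frac{2s}{2s+1}}\Big\}.
\]
Finally, rank $K$ forces $K\le n$, so $\log K/n\le(\log K/n)^{2s/(2s+1)}$. This proves (ii). \qed

\section{Additional examples}\label{app:examples}

\subsection{Irregular designs with bounded condition number}

Divide $[0,1]$ into $4K$ equal intervals, and suppose that each contains between $cn/K$ and $c'n/K$ design points, with $c>0$. The row sums of $R$ equal $1$ and its column sums are at most $8c'n/K$, so $b\le8c'n/K$.

Choose one design point from the interval immediately to the left of each grid point. The corresponding rows form a bidiagonal matrix, with diagonal entries at least $3/4$ and subdiagonal entries in $[0,1/4]$. Its singular values are at least $1/2$. There are at least $cn/K$ disjoint such choices, so $R$ has rank $K$ and $\kappa\le32c'/c$.

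\subsection{The two conditions in part (ii)}

In both examples below, the design points are distinct grid points. Hence $a=b=1$ and the interpolation error vanishes. We take $t=2$ and $\lambda=2\sigma\sqrt{4+2\log K}$, so that $L$ is bounded. Since $1-2e^{-2}>1/2$, it suffices to exhibit a large error with probability at least $1-2e^{-2}$.

\paragraph{The rank condition.}
Let $K$ be a large power of $4$. Take as design the multiples of $1/K$ in $(0,1/2]$ and the multiples of $1/\sqrt K$ in $(1/2,1]$. Then $n=(K+\sqrt K)/2$, so $K$ is the default grid size $2^{\lceil\log_2n\rceil}$. Fix a nonzero $C^\infty$ function $f^0$, supported in $(1/2,1)$ and odd about $3/4$. It has finite Besov norm for all $s<r$, and $\bm1^\top\bm f^0=0$.

By \eqref{eq:dwt}, \eqref{eq:sum} and \eqref{eq:filter}, the entries of $X^\top\bm f^0$ at level $j$ are of order at most $\sqrt\delta\{1+1/(\delta\sqrt K)\}\le2$. Centering the columns of $X$ does not lengthen them, so $\|X^\top(\bm\e-\bar\e\bm1)\|_\infty\le\lambda/2$ with probability at least $1-2e^{-2}$. On this event, for large $K$, we have $\|X^\top(\bm y-\bar y\bm1)\|_\infty\le\lambda$. The constant fit $\bar y\bm1$ then satisfies the optimality conditions, and fitted values are unique by strict convexity of the loss. The error is at least $n^{-1}\|\bm f^0\|_2^2\asymp n^{-1/2}$, which is of larger order than the rate in \eqref{eq:main} for every $s>1/2$.

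\paragraph{The condition on point values.}
Suppose that \eqref{eq:embed} fails. Let $K=n$ and $R=I$, and let $\psi$ have compact support. There is an integer $m$ with $\psi(m)\ne0$. Otherwise, by \eqref{eq:expansion}, every smooth periodic function would equal its mean at $0$.

Given $\bm\xi\in\mathbb R^n$, let $g_l$ be the periodization of
\[
\frac1{\psi(m)}\sum_{i=1}^n\xi_i\,\psi\big(2^l(x-i/n)+m\big).
\]
For large $l$, this function has coefficients only at level $l$, satisfies $g_l(i/n)=\xi_i$, and has Besov norm $2^{l(s-1/q_1)}\|\bm\xi\|_{q_1}/|\psi(m)|$. The average of $g_{T+1},\ldots,g_{2T}$ has the same samples. Its norm is $O(T^{1/q_2-1}2^{-T(1/q_1-s)})$, which tends to $0$ as $T\to\infty$. Hence every $\bm\xi$ is the sample vector of a continuous function in the unit ball.

Choose $\bm\xi$ so that every entry of $W\bm\xi$ equals $2\lambda$. With probability at least $1-2e^{-2}$ we have $\|W\bm\e\|_\infty\le\lambda/2$. The estimator is soft thresholding here, so on this event it errs by at least $\lambda/2$ in each penalized coordinate. Its prediction error is then at least $\lambda^2/8$, which does not tend to zero.

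\end{document}
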